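# Information design possibility set with few signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the vectors of expected values of $n$ continuous payoff functions that can be attained by designing information about a finite state space $X$. Attaining such a vector exactly can require $|X|+n-1$ signals. We show that, for every $s\le n$, a Bayes-plausible structure with $|X|+s-1$ signals matches all $n$ normalized payoffs to within $O(\sqrt{\log(n/s)/s})$. The error does not depend on $X$ and vanishes at $s=n$. We then determine the worst-case error up to a universal constant factor, for every full-support prior and all numbers of states, payoffs and signals. One consequence is that constraints with a fixed amount of slack add only logarithmically many signals to an exact optimum.

## 1. Introduction

Fix a finite set of states $X$ and a prior $\mu\in\Delta(X)$. An information structure is a distribution $P\in\Delta^2(X)$ of the posterior belief $\nu$ that is Bayes-plausible, meaning $E_P[\nu]=\mu$. Its number of signals is $|\mathrm{supp}(P)|$. Given continuous payoffs $V=(V^1,\dots,V^n)$ on $\Delta(X)$, a continuous $f:\mathbb R^n\to\mathbb R$ and a closed set $D\subset\mathbb R^n$, the designer solves

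$$
\sup_{P\in\Delta^2(X)} f(E_P[V])\qquad\text{s.t.}\qquad E_P[V]\in D,\quad E_P[\nu]=\mu. \tag{1}
$$

With one payoff and no constraint, $|X|$ signals suffice (Kamenica and Gentzkow, 2011). The main theorem of Zhong (2018) says that (1), when feasible, has a solution with at most $(n+1)|X|$ signals. For one objective and $n-1$ constraints, Doval and Skreta (2024) obtained $|X|+n-1$, extending Le Treust and Tomala (2019). The Fenchel–Bunt theorem gives the same count for general $f$ and $D$, and Babichenko, Talgam-Cohen and Zabarnyi (2021) showed that it is tight. For smaller numbers of signals, Aybas and Turkel (2026) bound the loss in the case of a single payoff.

We treat every number of payoffs and every number of signals. Normalize $|V^i|\le1$. Theorem 1 shows that, for each $1\le s\le n$, any attainable payoff vector can be implemented with

$$
|X|+s-1\ \text{ signals and error at most }\ C\sqrt{\frac{\log(n/s)}{s}}\ \text{ in every coordinate.}
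$$

The case $s=n$ is the sharp exact bound. Any chosen payoff can also be kept exact at the price of one signal. Theorem 2 shows that, for every full-support prior on at least two states, the worst-case error with $k$ signals is within a constant factor of

$$
\min_{1\le s\le n}\left\{\sqrt{\frac{\log(n/s)}{s}}+\left(1-\frac{k}{|X|+s-1}\right)_+\right\}.
$$

For example, with exactly $|X|$ signals and $|X|\le n\le e^{|X|}$ payoffs, the error is of order $(\log n/|X|)^{1/3}$.

The closest mathematical results are approximate Carathéodory theorems. Random sampling gives error $O(\sqrt{\log(2n)/s})$ with $s$ points (Althöfer, 1994). Reis and Rothvoss (2022) improve this to $O(\sqrt{\log(2n/s)/s})$ by discrepancy methods going back to Spencer (1985). These results do not preserve Bayes plausibility, and their bounds do not vanish at $s=n$. Kerdreux, Colin and d'Aspremont (2017) treat the case in which most points are kept, with bounds that involve $\log n$ and the largest weighted point.

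Exact linear equations have been preserved in other sparsification problems. Friedland (2026) preserves them in spectral sparsification at a cost of one point each. Applied to diagonal matrices, his theorem needs $O(n/\varepsilon^2)$ further points for error $\varepsilon$, which gives no saving here. Neumayer, Schäfer and Ullrich (2026) compress quadrature rules while keeping moments exact, with error measured in a Hilbert space.

The main new ingredient of our upper bound is a determinant inequality, Lemma 3(b), which handles $s$ close to $n$. It implies that saving $r\le n/2$ signals costs only $O(\sqrt r/n)$, whatever the number of states. To our knowledge this rate is new even without the Bayes constraint. Other ingredients adapt known methods and are credited where they appear.

Section 2 develops the tools for removing signals. Section 3 proves the two theorems, and Section 4 applies Theorem 1 to participation constraints and screening. The classical results we use are stated in the appendix.

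## 2. Information possibility set

Write $m=|X|$ and $[N]=\{1,\dots,N\}$. Logarithms are natural, and "symmetric" means symmetric about the origin. The projection onto a set $R$ of coordinates is $\pi_R$. For subsets of $\mathbb R^R$, $\mathrm{vol}$ is $|R|$-dimensional volume. A zero-dimensional volume and an empty determinant both equal $1$. For a matrix $A$, the submatrix $A_I$ keeps the rows in $I$, and $A^J$ keeps the columns in $J$. Throughout,

$$\Gamma=174,\qquad C=5000.$$

**Definition 1.** The information possibility set is
$$\mathcal V(\mu)=\{E_P[V]: P\in\Delta^2(X),\ E_P[\nu]=\mu\}.$$
The subset obtained by requiring $|\mathrm{supp}(P)|\le k$ is $\mathcal V_k(\mu)$.

The first lemma records the known exact bound.

**Lemma 1.** *Each $\mathcal V_k(\mu)$ is nonempty and compact, and $\mathcal V(\mu)=\mathcal V_{m+n-1}(\mu)$.*

**Proof.** The lists of $k$ probabilities and $k$ beliefs with mean $\mu$ form a nonempty compact set, and $\mathcal V_k(\mu)$ is its continuous image. The graph of $V$ is a compact connected subset of an affine space of dimension $m+n-1$. If $v\in\mathcal V(\mu)$, then $(\mu,v)$ lies in the convex hull of this graph. Apply Theorem A1. ∎

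We remove signals in two ways. The first is to pool them, as in Aybas and Turkel (2026).

**Lemma 2.** *Suppose $|V^i|\le1$ for all $i$, and $k\le N$. Every point of $\mathcal V_N(\mu)$ is within $4(1-k/N)$ of $\mathcal V_k(\mu)$ in the sup norm.*

**Proof.** Suppose $P$ has $N'$ signals, with $k<N'\le N$. Replace its $N'-k+1$ least likely posteriors by their conditional mean. This preserves Bayes plausibility. The mass moved is at most $(N'-k+1)/N'\le2(1-k/N)$, and each payoff changes by at most twice this mass. ∎

The second way keeps the posteriors and changes their probabilities from $p_j$ to $p_j(1+z_j)$. A signal disappears when $z_j=-1$. The next lemma shows that the set of perturbations $z$ with a small effect on payoffs has a large coordinate projection. Part (a) follows the volume argument of Gluskin (1989). Part (b) is much stronger when $t$ is close to $n$ and $\rho$ is small.

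**Lemma 3.** *Let $p\in\mathbb R^N$ be a probability vector with positive entries, and let $u_1,\dots,u_N\in[-1,1]^n$. Let $T$ be the matrix with columns $p_ju_j$. Suppose $T$ is injective on a subspace $L\subset\mathbb R^N$ of dimension $t\ge1$, and put*
$$K=\{z\in L:\|Tz\|_\infty\le1\}.$$

*(a) Some $R\subset[N]$ with $|R|=t$ satisfies*
$$\mathrm{vol}(\pi_RK)^{1/t}\ge\frac12\sqrt{\frac{t}{\log(2n/t)}}.$$

*(b) For every integer $\rho$ with $\max\{1,n-t\}\le\rho\le t$, some $R\subset[N]$ with $|R|=\rho$ satisfies*
$$\mathrm{vol}(\pi_RK)^{1/\rho}\ge\frac{t}{6\sqrt\rho}.$$

**Proof.** Put $p_R=\prod_{j\in R}p_j$. Expanding $(\sum_jp_j)^\rho$ gives, for every $\rho$,
$$\sum_{|R|=\rho}p_R\le\frac1{\rho!}. \tag{2}$$

(a) Let the columns of the $N\times t$ matrix $B$ be a basis of $L$ that is orthonormal for the inner product $\sum_jp_jz_jz'_j$. The Cauchy–Binet formula gives $\sum_{|R|=t}p_R(\det B_R)^2=1$. By (2), some $R$ has
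$$|\det B_R|\ge\sqrt{t!}\ge(t/e)^{t/2}.$$

Every row of $TB$ has Euclidean norm at most one, because
$$|(TBy)_i|\le\sum_jp_j|(By)_j|\le\|y\|_2.$$
Let $K'=\{y\in\mathbb R^t:\|TBy\|_\infty\le1\}$ and $\lambda=\sqrt{2\log(2n/t)}$. A standard normal variable exceeds $\lambda$ in absolute value with probability at most $e^{-\lambda^2/2}=t/(2n)$. By Theorem A2, the Gaussian measure of $\lambda K'$ is at least $(1-t/(2n))^n\ge2^{-t}$.

The Gaussian density is at most $(2\pi)^{-t/2}$, so $\mathrm{vol}(K')^{1/t}\ge\sqrt{2\pi}/(2\lambda)$. Since $\pi_RK=B_RK'$ and $\pi>e$, part (a) follows.

(b) Let $r=n-t$. Choose an $r\times n$ matrix $\Phi$ with kernel $T(L)$, and an $N\times n$ matrix $A$ with $ATz=z$ for all $z\in L$. For $|R|=\rho$, put
$$M(R)=\begin{pmatrix}\Phi\\A_R\end{pmatrix}.$$
The set $M(R)[-1,1]^n\subset\mathbb R^r\times\mathbb R^R$ projects onto $\Phi[-1,1]^n$ in the first factor. Its section over the origin is $\pi_RK$. Since $\Phi$ has rank $r$, Theorem A3 gives
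$$
\mathrm{vol}(\pi_RK)\ \ge\ 2^\rho\,
\frac{\sum_{|H|=r+\rho}|\det M(R)^H|}{\sum_{|J|=r}|\det\Phi^J|}. \tag{3}
$$

The matrix $TA$ acts as the identity on $\ker\Phi$. So every row of $TA-\mathrm{Id}$ is a linear combination of rows of $\Phi$. Take disjoint $I,J\subset[n]$ with $|I|=\rho$ and $|J|=r$. Row operations, followed by multilinear expansion in the last $\rho$ rows, give
$$
\pm\det\Phi^J
=\det\begin{pmatrix}\Phi\\ \mathrm{Id}_I\end{pmatrix}^{I\cup J}
=\det\begin{pmatrix}\Phi\\ T_IA\end{pmatrix}^{I\cup J}
=\sum_{|R|=\rho}\det(T_I^R)\,\det M(R)^{I\cup J}.
$$
Hadamard's inequality gives $|\det T_I^R|\le p_R\,\rho^{\rho/2}$.

Take absolute values and sum over all pairs $(I,J)$. Each $J$ occurs $\binom t\rho$ times. Each union $H=I\cup J$ occurs $\binom{r+\rho}{\rho}\le4^\rho$ times, since $r\le\rho$. By (2),
$$
\binom t\rho\sum_{|J|=r}|\det\Phi^J|
\ \le\ \frac{4^\rho\rho^{\rho/2}}{\rho!}\,
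\max_{|R|=\rho}\sum_{|H|=r+\rho}|\det M(R)^H|.
$$
Finally, $\rho!\binom t\rho\ge(t!)^{\rho/t}\ge(t/e)^\rho$. For the maximizing $R$, (3) yields
$$\mathrm{vol}(\pi_RK)^{1/\rho}\ge\frac{t}{2e\sqrt\rho}\ge\frac{t}{6\sqrt\rho}.\qquad ∎$$

Next we turn volume into a cube. Results of this kind are due to Szarek and Talagrand (1989) and Vershynin (2005). We need a version in which a cube of lower dimension is proportionally wider.

**Lemma 4.** *Let $Z\subset\mathbb R^\rho$ be compact, convex and symmetric, with $\rho\ge1$ and $\mathrm{vol}(Z)\ge\Gamma^\rho$. There is a nonempty $S\subset[\rho]$ such that*
$$\pi_SZ\supset\frac{\rho}{|S|}[-1,1]^S.$$

**Proof.** Choose $Q\subset[\rho]$ to maximize $\mathrm{vol}(\pi_QZ)\,|Q|!/(64\rho)^{|Q|}$. The empty set gives $1$. The full set gives more than $1$, since $\Gamma>64e$. Thus $d=|Q|\ge1$, and $Y=\pi_QZ$ has positive volume. By maximality,
$$\mathrm{vol}(\pi_{Q'}Y)\le\left(\frac{d}{64\rho}\right)^{d-|Q'|}\mathrm{vol}(Y)\qquad\text{for all }Q'\subset Q.$$

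Put $a=8\rho/d$. Adding a coordinate segment of length $a$ to a convex set increases its volume by $a$ times the volume of its projection along that coordinate. Doing this for each coordinate gives
$$
\mathrm{vol}(Y+[0,a]^Q)=\sum_{Q'\subset Q}a^{d-|Q'|}\mathrm{vol}(\pi_{Q'}Y)\le(9/8)^d\,\mathrm{vol}(Y).
$$

For $y\in\mathbb R^Q$, let $\mathcal A(y)=\{\sigma\in\{0,1\}^Q:y-a\sigma\in Y\}$. The function $|\mathcal A(y)|$ has integral $2^d\,\mathrm{vol}(Y)$ and vanishes outside $Y+[0,a]^Q$. Hence $|\mathcal A(y)|\ge(16/9)^d$ for some $y$. On the other hand,
$$\sum_{i\le d/4}\binom di\le\sum_{i=0}^d\binom di3^{d/4-i}=3^{d/4}(4/3)^d<(16/9)^d.$$
By Theorem A4, there is $S\subset Q$ with $|S|>d/4$ and $\pi_S\mathcal A(y)=\{0,1\}^S$.

So $\pi_SZ$ contains all vertices of a translate of $[0,a]^S$. By convexity and symmetry it contains $[-a/2,a/2]^S$, and $a/2=4\rho/d>\rho/|S|$. ∎

A point that projects to a vertex of this cube may have other coordinates below $-1$, which would give negative probabilities. We avoid this with the Borsuk–Ulam theorem, used as in the theory of widths (see Pinkus, 1985).

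**Lemma 5.** *Let $K\subset\mathbb R^N$ be convex and symmetric. Suppose $\pi_SK\supset[-1,1]^S$, where $|S|=g\ge1$. Then some $z\in K\cap[-1,1]^N$ has at least $g/2$ coordinates equal to $-1$.*

**Proof.** For each $\sigma\in\{-1,1\}^S$ choose $z^\sigma\in K$ with $\pi_Sz^\sigma=\sigma$, in such a way that $z^{-\sigma}=-z^\sigma$. On the boundary $\Sigma$ of $[-1,1]^S$ define
$$F(y)=\sum_\sigma z^\sigma\prod_{j\in S}\frac{1+\sigma_jy_j}{2},\qquad G(y)=\frac{F(y)}{\|F(y)\|_\infty}.$$
We have $F(y)\in K$ and $\pi_SF(y)=y$, so $\|F(y)\|_\infty\ge1$. Thus $G$ is an odd continuous map into $K\cap[-1,1]^N$.

Let $\tau$ be the maximum over $y\in\Sigma$ of the $g$-th largest of the numbers $|G_j(y)|$. Suppose $\tau<1$, which forces $g\ge2$. The vector with coordinates
$$\mathrm{sign}(G_j(y))\,(|G_j(y)|-\tau)_+$$
is odd and continuous in $y$. It is never zero and has at most $g-1$ nonzero coordinates. Multiply it by a $(g-1)\times N$ Vandermonde matrix with distinct nodes. Any $g-1$ columns of that matrix are independent, so we obtain an odd continuous map $\Sigma\to\mathbb R^{g-1}$ with no zero. This contradicts Theorem A5.

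Hence some $G(y)$ has at least $g$ coordinates of absolute value one. Take $z=G(y)$ or $z=-G(y)$. ∎

We now iterate. Perturbing weights within the kernel of the exact equations, and choosing the sign that deletes more points, is a standard scheme in sparsification; see Friedland (2026) and the references there.

**Lemma 6.** *Let $b_1,\dots,b_N\in\mathbb R^d$ lie in a hyperplane that misses the origin, and let $u_1,\dots,u_N\in[-1,1]^n$. For every probability vector $p\in\mathbb R^N$ and integer $1\le s<n$, there is a probability vector $q$ with at most $d+s-1$ nonzero entries such that*
$$\sum_jq_jb_j=\sum_jp_jb_j,\qquad \Big\|\sum_j(q_j-p_j)u_j\Big\|_\infty\le C\sqrt{\frac{\log(n/s)}s}.$$

**Proof.** We modify $p$ in steps, discarding zero entries as they appear. Suppose the current $p$ has $d+t$ entries. Stop if $t<s$. Otherwise choose a $t$-dimensional subspace
$$L\subset\Big\{z:\sum_jp_jz_jb_j=0\Big\}.$$
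For $z\in L$ with $\|z\|_\infty\le1$, the weights $p_j(1+z_j)$ are nonnegative and preserve $\sum_jp_jb_j$. By the hyperplane assumption they sum to one. They change $\sum_jp_ju_j$ by $Tz$, where $T$ has columns $p_ju_j$. Call $\|Tz\|_\infty$ the cost of the step.

If $T$ is not injective on $L$, choose $z\in L\cap\ker T$ with $\|z\|_\infty=1$ and some coordinate equal to $-1$. This removes an entry at no cost.

If $T$ is injective on $L$, then $t\le n$, and we call the step *paid*. Use Lemma 3(a) with $\rho=t$ if $s\le n/2$. Use Lemma 3(b) with $\rho=n-s$ if $s>n/2$; this is allowed because $n-t\le n-s<s\le t$. In either case we obtain $R$ with $|R|=\rho$ and $\mathrm{vol}(\pi_RK)\ge\omega^\rho$, where $\omega$ is the lower bound in that lemma.

Apply Lemma 4 to $(\Gamma/\omega)\pi_RK$, obtaining $S\subset R$ of size $g\in[1,\rho]$. Then $\frac{\Gamma g}{\omega\rho}K$ satisfies the hypothesis of Lemma 5. The resulting $z$ removes at least $g/2$ entries, at cost at most
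$$\frac{\Gamma g}{\omega\rho}. \tag{4}$$

Every step removes an entry, so the process stops, with at most $d+s-1$ entries left. If no step is paid, we are done. Otherwise let the paid steps have parameters $(t_1,g_1),\dots,(t_h,g_h)$. Then
$$n\ge t_1>\dots>t_h\ge s,\qquad g_a\le2(t_a-t_{a+1})\quad\text{for }a<h.$$

- *Case $s\le n/2$.* Here $g_h\le t_h$. By (4), the total cost is at most
$$
2\Gamma\sqrt{\log(2n/s)}\sum_a\frac{g_a}{t_a^{3/2}}
\le2\Gamma\sqrt{\log(2n/s)}\left(2\int_s^\infty\frac{dy}{y^{3/2}}+\frac1{\sqrt s}\right)
\le10\sqrt2\,\Gamma\sqrt{\frac{\log(n/s)}s}.
$$

- *Case $s>n/2$.* Here $g_h\le\rho=n-s$, so $\sum_ag_a\le3\rho$. Also $\log(n/s)\ge\rho/n\ge\rho/(2s)$. By (4), the total cost is at most
$$
\frac{6\Gamma}{s\sqrt\rho}\sum_ag_a\le\frac{18\Gamma\sqrt\rho}{s}\le18\sqrt2\,\Gamma\sqrt{\frac{\log(n/s)}s}.
$$

Since $18\sqrt2\,\Gamma<C$, the lemma follows. ∎

## 3. Main theorem

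### 3.1 Existence and small support

**Theorem 1.** *Let $X$ be finite and $V^1,\dots,V^n$ continuous. Let $0\le\ell<n$, and suppose $|V^i|\le1$ for $i>\ell$. For every prior $\mu$, every $v\in\mathcal V(\mu)$ and every integer $1\le s\le n-\ell$, there is a Bayes-plausible $P$ such that*
$$
\begin{cases}
|\mathrm{supp}(P)|\le|X|+\ell+s-1,\\[2pt]
E_P[V^i]=v^i & \text{for } i\le\ell,\\[2pt]
\big|E_P[V^i]-v^i\big|\le C\sqrt{\dfrac{\log((n-\ell)/s)}{s}} & \text{for } i>\ell.
\end{cases}
$$

**Proof.** By Lemma 1, $v$ is implemented by at most $m+n-1$ posteriors $\nu_j$, with probabilities $p_j$. This settles $s=n-\ell$. For smaller $s$, apply Lemma 6 with $d=m+\ell$ and
$$b_j=\big(\nu_j,V^1(\nu_j),\dots,V^\ell(\nu_j)\big),\qquad u_j=\big(V^{\ell+1}(\nu_j),\dots,V^n(\nu_j)\big).$$
The first $m$ coordinates of each $b_j$ sum to one, so the hyperplane assumption holds. Let $P$ put probability $q_j$ on $\nu_j$. ∎

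To express the support bound in terms of a tolerance $\varepsilon$, put $c=C^{-2}$ and
$$
s_\varepsilon(n)=\left\lceil\frac{\log(1+c\varepsilon^2n)}{c\varepsilon^2}\right\rceil\quad(\varepsilon>0),\qquad s_0(n)=n.
$$
The inequalities $y/(1+y)\le\log(1+y)\le y$ show that $s=s_\varepsilon(n)$ satisfies $1\le s\le n$ and $n/s\le1+c\varepsilon^2n$. Therefore
$$C\sqrt{\log(n/s)/s}\le\varepsilon\qquad\text{for }s=s_\varepsilon(n). \tag{5}$$

**Corollary 1.1.** *Under the assumptions of Theorem 1, suppose (1) is feasible. Then it has a solution. Let $v^*$ be the payoff vector of any solution. Let $\varepsilon\ge0$ be such that moving each of the last $n-\ell$ coordinates of $v^*$ by at most $\varepsilon$ neither leaves $D$ nor lowers $f$. Then (1) has an exact solution $P^*$ with*
$$|\mathrm{supp}(P^*)|\le|X|+\ell-1+s_\varepsilon(n-\ell).$$

**Proof.** The set $\mathcal V(\mu)\cap D$ is nonempty and compact, so $f$ attains its maximum there. Apply Theorem 1 and (5) to $v^*$. ∎

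The value $\varepsilon=0$ is always allowed and gives $|X|+n-1$. If the last $n-\ell$ payoffs enter only through inequality constraints with slack at least $\varepsilon$, they need only $O(1+\varepsilon^{-2}\log n)$ signals in total.

*Remark.* Continuity enters Theorem 1 only through Lemma 1. For bounded Borel payoffs, $(\mu,v)$ still lies in the convex hull of the graph of $V$ (Richter, 1957), so Carathéodory's theorem gives $m+n$ posteriors. Theorem 1 then holds unchanged for $s<n-\ell$, and with one extra signal for $s=n-\ell$.

### 3.2 The optimal error for every number of signals

Define the worst-case error
$$
\mathcal E(\mu,n,k)=\sup_V\ \max_{v\in\mathcal V(\mu)}\ \min_{v'\in\mathcal V_k(\mu)}\|v-v'\|_\infty,
$$
where $V$ ranges over continuous maps $\Delta(X)\to[-1,1]^n$. This is also the worst-case loss from allowing only $k$ signals in (1), when $D=\mathbb R^n$ and $f$ is 1-Lipschitz for the sup norm. To see that the loss can be this large, take $f=-\|\cdot-v\|_\infty$.

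For integers $1\le s\le n$, put
$$
\phi(s)=\min\left\{1,\sqrt{\frac{\log(n/s)}s}\right\},\qquad
\psi(s)=\left(1-\frac{k}{m+s-1}\right)_+,
$$
and let $\theta=\min_s\{\phi(s)+\psi(s)\}$. Since $\theta\le\psi(n)<1$, truncating $\phi$ at one does not affect $\theta$.

**Theorem 2.** *For every $m\ge2$, every full-support prior $\mu$ on $m$ states, and all $n,k\ge1$,*
$$\frac{\theta}{1000}\le\mathcal E(\mu,n,k)\le5000\,\theta.$$

For the lower bound we make the designer divide the signals between two tasks. The first is to balance $n-1$ payoffs. Orthogonal and random sign matrices are the usual hard instances for this task; see Mirrokni et al. (2017).

**Lemma 7.** *For $1\le s<n$, there are vectors $u_1,\dots,u_M\in[-1,1]^{n-1}$ with sum zero such that every convex combination of at most $s$ of them has sup norm at least $\phi(s)/24$.*

**Proof.** Let $w$ denote any probability vector with at most $s$ nonzero entries.

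*Case $n<2^{20}s$.* The $n\times n$ matrix with entries $\cos(2\pi ij/n-\pi/4)$, for $0\le i,j<n$, is $\sqrt{n/2}$ times an orthogonal matrix. Its row $i=0$ is constant and equal to $1/\sqrt2$. Delete this row and let the $u_j$ be the columns. They sum to zero, and
$$\Big\|\sum_jw_ju_j\Big\|_2^2=\frac{n\|w\|_2^2-1}{2}\ge\frac{n-s}{2s}.$$
For $1\le y<2^{20}$ we have $\log y\le(1+\log y)(1-1/y)\le15(1-1/y)$. Hence
$$\Big\|\sum_jw_ju_j\Big\|_\infty^2\ge\frac{1-s/n}{2s}\ge\frac{\log(n/s)}{30s}.$$

*Case $n\ge2^{20}s$.* Put
$$b=\lfloor\tfrac12\log_2(n/s)\rfloor,\qquad h=\lceil2s/b\rceil\le s,\qquad M=bh\ge2s.$$
Let $B$ be the $256h\times h$ sign matrix of Lemma A6. Split $y\in\mathbb R^M$ into blocks $y_1,\dots,y_b\in\mathbb R^h$, and define a sign matrix $U$ by
$$(Uy)_{i,\sigma}=\sum_{\beta=1}^b\sigma_\beta(By_\beta)_i,\qquad i\in[256h],\quad\sigma\in\{-1,1\}^b.$$
It has $256h2^b\le256\sqrt{ns}\le n/4$ rows. Add zero rows until there are $n-1$. Then
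$$\|Uy\|_\infty=\max_i\sum_\beta|(By_\beta)_i|\ge\frac14\sum_\beta\|y_\beta\|_2\ge\frac{\|y\|_1}{4\sqrt h}.$$

Let $u_j=\frac12U(e_j-\mathbf 1/M)$, where $e_j$ is the $j$-th unit vector. These vectors lie in $[-1,1]^{n-1}$ and sum to zero. Since $\|w-\mathbf 1/M\|_1\ge2(1-s/M)\ge1$, we get $\|\sum_jw_ju_j\|_\infty\ge1/(8\sqrt h)$. Finally, $b\ge\frac12\log(n/s)$, so $h\le\max\{1,4s/b\}\le8/\phi(s)^2$. As $8\sqrt8<24$, the claim follows. ∎

The second task is to reproduce a structure with $m$ signals, none of which can be dropped cheaply. A single payoff enforces this, however uneven the prior is.

**Lemma 8.** *Let $\mu$ have full support on $X=[m]$, where $m\ge2$ and state $1$ is a least likely state. There are distinct beliefs $\nu_x$, probabilities $p_x$ and values $\gamma_x\in\{\frac12,1\}$, indexed by $x\in X$, with the following properties.*

*(a) $\sum_xp_x\nu_x=\mu$, $p_1\ge1/8$, every $p_x\ge1/(8m)$, and $\nu_1$ is not a point mass.*

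*(b) If $w\in\mathbb R^X_+$ and $\sum_xw_x\nu_x\le\mu$ coordinatewise, then*
$$\sum_x(p_x-w_x)_+\le2\sum_x\gamma_x(p_x-w_x).$$

**Proof.** Let $\Lambda=\{1\}\cup\{x:\mu(x)<1/(2m)\}$ and $H=X\setminus\Lambda$. Some state other than $1$ has probability at least $1/m$, so $H\neq\emptyset$. Hence
$$\mu(\Lambda)\le\frac1m+\frac{m-2}{2m}=\frac12.$$

Put $a_1=1/8$, and $a_x=1/(8m)$ for the other $x\in\Lambda$. These numbers sum to at most $1/4$, so $\kappa=1-\sum_{x\in\Lambda}a_x/\mu(H)$ is at least $1/2$. Writing $\delta_x$ for the point mass at $x$, define $p_x$ and $\nu_x$ by
$$
p_x\nu_x=\begin{cases}\mu(x)\delta_x+a_x\,\mu(\cdot\mid H)&x\in\Lambda,\\ \kappa\,\mu(x)\delta_x&x\in H.\end{cases}
$$
The beliefs have distinct supports, and (a) holds. Set $\gamma_x=1$ on $\Lambda$ and $\gamma_x=\frac12$ on $H$.

Let $w$ be as in (b). A state $x\in\Lambda$ has positive probability only under $\nu_x$, so $w_x\le p_x$. At a state $y\in H$, the constraint reads
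$$w_y-p_y\le\sum_{x\in\Lambda}(p_x-w_x)\nu_x(y).$$
The right side is nonnegative, so $\sum_{x\in X}(w_x-p_x)_+\le\sum_{x\in\Lambda}(p_x-w_x)$. Adding $\sum_{x\in X}(p_x-w_x)$ to both sides gives (b). ∎

**Proof of Theorem 2.** *Upper bound.* Let $s$ attain $\theta$, so that $\phi(s)<1$. Apply Theorem 1 with $\ell=0$. If $k<m+s-1$, then apply Lemma 2. The total error is at most $C\phi(s)+4\psi(s)\le C\theta$.

*Lower bound.* Assume $\theta>0$. Since $\phi(n)=0$, there is a least $s\in\{0,\dots,n-1\}$ with $\phi(s+1)<\theta/2$. Then $\psi(s+1)>\theta/2$, so
$$1-\frac{k}{m+s}>\frac\theta2,\qquad\text{and}\qquad\phi(s)\ge\frac\theta2\ \text{ if }s\ge1. \tag{6}$$
Take $u_1,\dots,u_M$ from Lemma 7. If $s=0$, take $M=1$ and $u_1=0$ instead. Take $\nu_x,p_x,\gamma_x$ from Lemma 8, and put $\eta=\theta/1000$.

The set $O_x=\{\nu:\nu\ge(1-\eta)\nu_x\}$ is a neighborhood of $\nu_x$ in $\Delta(X)$. Since $\nu_1$ is not a point mass, we can choose distinct beliefs $\xi_1,\dots,\xi_M$ with average $\nu_1$ that are interior to $O_1$ relative to $\Delta(X)$ and differ from $\nu_2,\dots,\nu_m$.

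Choose continuous functions $\zeta_1,\dots,\zeta_M,\chi_2,\dots,\chi_m:\Delta(X)\to[0,1]$ with pairwise disjoint supports, such that

- $\zeta_j(\xi_j)=1$ and $\zeta_j$ vanishes outside $O_1$;
- $\chi_x(\nu_x)=1$ and $\chi_x$ vanishes outside $O_x$.

Put $\chi_1=\sum_j\zeta_j$, and define
$$(V^1,\dots,V^{n-1})=\sum_j\zeta_ju_j,\qquad V^n=\sum_{x\in X}\gamma_x\chi_x.$$
These payoffs lie in $[-1,1]$. Placing probability $p_1/M$ on each $\xi_j$, and $p_x$ on $\nu_x$ for $x\ge2$, is Bayes-plausible. It implements
$$v=\Big(0,\dots,0,\sum_x\gamma_xp_x\Big).$$

Suppose a Bayes-plausible $P$ with at most $k$ signals has $\|E_P[V]-v\|_\infty<\eta$. Put $w_x=(1-\eta)E_P[\chi_x]$. Then
$$\sum_xw_x\nu_x\le E_P\Big[\sum_x\chi_x(\nu)\,\nu\Big]\le\mu,\qquad \sum_x\gamma_xw_x=(1-\eta)E_P[V^n]\ge v^n-2\eta.$$
By Lemma 8(b),
$$\sum_x(p_x-w_x)_+\le4\eta=\frac{\theta}{250}. \tag{7}$$
In particular, $\sum_jE_P[\zeta_j]\ge w_1\ge1/16$.

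Suppose at most $s$ of the numbers $E_P[\zeta_j]$ are positive. Then $s\ge1$, and Lemma 7 together with (6) gives
$$\Big\|\sum_jE_P[\zeta_j]u_j\Big\|_\infty\ge\frac1{16}\cdot\frac{\phi(s)}{24}\ge\frac{\theta}{768}>\eta.$$
This contradicts the choice of $P$.

So at least $s+1$ posteriors of $P$ lie in the supports of the $\zeta_j$. At most $k-s-1$ posteriors remain for the disjoint supports of $\chi_2,\dots,\chi_m$. Hence $w_x=0$ for at least $m+s-k$ states. By Lemma 8(a) and (6),
$$\sum_x(p_x-w_x)_+\ge\frac{m+s-k}{8m}>\frac\theta{16}.$$
This contradicts (7). Therefore $\mathcal E(\mu,n,k)\ge\eta$. ∎

The same example shows that slack constraints cannot simply be left out of the count in Corollary 1.1. Take $f$ constant and let $D$ be a box of radius less than $\theta/1000$ centered at $v$. Every constraint is slack at $v$, yet no structure with $k$ signals is feasible.

We now evaluate $\theta$ in several regimes. The symbol $\asymp$ means equality up to universal constant factors.

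**Corollary 2.1.** *Under the assumptions of Theorem 2, write $\mathcal E=\mathcal E(\mu,n,k)$.*

*(i) $\mathcal E=0$ if and only if $k\ge m+n-1$.*

*(ii) If $k=m+n-1-r$ with $1\le r\le n/2$, then*
$$\mathcal E\asymp\min\left\{\frac{r}{m+n},\frac{\sqrt r}{n}\right\}.$$

*(iii) If $k=m+s-1$ with $m-1\le s\le n/2$, then $\mathcal E\asymp\phi(s)$.*

*(iv) If $k=m\le n$, then*
$$\mathcal E\asymp\min\left\{1,\left(\frac{\log n}{m}\right)^{1/3}\right\}.$$

**Proof.** By Theorem 2 it suffices to estimate $\theta=\min_t\{\phi(t)+\psi(t)\}$.

(i) The function $\phi$ vanishes only at $n$, and $\psi(n)=0$ exactly when $k\ge m+n-1$.

(ii) For the upper bound, take $t=n$ or $t=n-r$. For the lower bound, if $t\le n-r/2$ then $\phi(t)\ge\sqrt{r/2}/n$. Otherwise $\psi(t)\ge r/(2(m+n))$.

(iii) For the upper bound, take $t=s$. If $t\le3s/2$, then $\log(n/t)\ge0.4\log(n/s)$, so $\phi(t)\ge\phi(s)/2$. Otherwise $\psi(t)\ge(t-s)/(t+s)\ge1/5$.

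(iv) Let $\lambda$ denote the claimed rate. Here $\psi(t)=(t-1)/(m+t-1)$. If $\lambda<1$, the choice $t=\lceil\lambda m\rceil$ gives $\theta\le2\lambda$. If $\lambda=1$, use $\theta<1$.

For the lower bound, note that $1<\lambda m\le n^{2/3}(\log n)^{1/3}\le n^{5/6}$. If $t\le\lambda m$, then $\log(n/t)\ge\frac16\log n$, so $\phi(t)\ge\lambda/\sqrt6$. Otherwise $t\ge2$ and $t-1\ge\lambda m/2$, so $\psi(t)\ge\lambda/3$. ∎

With $m=2$, parts (ii) and (iii) cover every $s<n$. So whenever the rate $\sqrt{\log(n/s)/s}$ in Theorem 1 is below one, it is the best possible bound in terms of $n$ and $s$ alone.

## 4. Applications

### 4.1 Persuading many receivers with outside options

A sender with a continuous payoff $W\ge0$ designs a public signal for $N$ receivers. Receiver $i$ has a continuous payoff $F_i:\Delta(X)\to[-1,1]$, measured net of an outside option. The sender maximizes $E_P[W]$ subject to $E_P[F_i]\ge0$ for all $i$. The exact support bound is $|X|+N$. Giving up a fixed fraction of the value makes the dependence on $N$ logarithmic.

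**Proposition 1.** *Suppose some information structure gives every receiver at least $\beta>0$. For each $\alpha\in(0,1]$, there is an information structure with at most $|X|+s_{\alpha\beta}(N)$ signals that satisfies every participation constraint and earns at least $1-\alpha$ times the optimal value.*

**Proof.** Mix an optimal structure with the given one, using weights $1-\alpha$ and $\alpha$. The mixture earns the required value and gives every receiver at least $\alpha\beta$. Apply Theorem 1 and (5), with $\ell=1$ and $V^1=W$. ∎

### 4.2 Screening with a menu of experiments

A receiver has one of $N\ge2$ private types and chooses from a menu $(P_1,\dots,P_N)$ of information structures. Type $i$ has a continuous payoff $F_i:\Delta(X)\to[-1,1]$. The sender's continuous payoff against that type is $W_i$. Zhong (2018) bounds each item of an optimal menu by $(N+2)|X|$ signals.

**Proposition 2.** *For every incentive-compatible menu and every $\varepsilon\ge0$, there is a menu with at most $|X|+1+s_\varepsilon(N-1)$ signals per item such that:*

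- *under truthful reporting, the sender and every type receive exactly their original payoffs;*
- *no type gains more than $\varepsilon$ by misreporting.*

**Proof.** Apply Theorem 1 and (5) to each item $P_i$, with $\ell=2$. Keep $W_i$ and $F_i$ exact, and approximate the other $N-1$ functions $F_j$ to within $\varepsilon$. Truthful payoffs do not change, and the payoff from any misreport rises by at most $\varepsilon$. ∎

## 5. Conclusion

The exact support bound for the information possibility set is the endpoint of a tradeoff between signals and accuracy, which Theorem 2 determines up to constants at every full-support prior. The optimal rate is attained by reweighting posteriors and then pooling the least likely ones. We have not optimized the constants. The proof uses the Borsuk–Ulam theorem and does not give an efficient algorithm.

## Appendix. Theorems used in the proofs

Theorem A1 is the Fenchel–Bunt theorem (see Eggleston, 1958). Theorem A2 is due to Šidák (1967). Theorem A3 consists of the zonotope volume formula and a consequence of the Brunn–Minkowski inequality (see Schneider, 2014). Theorem A4 is the Sauer–Shelah lemma (Sauer, 1972). Theorem A5 is the Borsuk–Ulam theorem (see Matoušek, 2003).

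**Theorem A1.** *If $G\subset\mathbb R^d$ is compact and connected, with $d\ge1$, then every point of its convex hull is a convex combination of at most $d$ points of $G$.*

**Theorem A2.** *If $(Y_1,\dots,Y_n)$ is a centered Gaussian vector and $\lambda>0$, then*
$$\Pr\big(\max_i|Y_i|\le\lambda\big)\ge\prod_i\Pr(|Y_i|\le\lambda).$$

**Theorem A3.** *(a) For a $d\times n$ matrix $M$,*
$$\mathrm{vol}(M[-1,1]^n)=2^d\sum_{|H|=d}|\det M^H|.$$

*(b) If $Z\subset\mathbb R^r\times\mathbb R^\rho$ is compact, convex and symmetric, then its section over $0\in\mathbb R^r$ has the largest volume among all parallel sections. Hence $\mathrm{vol}(Z)$ is at most the volume of that section times the volume of the projection of $Z$ on $\mathbb R^r$.*

**Theorem A4.** *If $\mathcal A\subset\{0,1\}^d$, $r\ge0$ and $|\mathcal A|>\sum_{i\le r}\binom di$, then $\pi_S\mathcal A=\{0,1\}^S$ for some $S$ with $|S|>r$.*

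**Theorem A5.** *Every odd continuous map from the boundary of $[-1,1]^g$ to $\mathbb R^{g-1}$ has a zero.*

The last statement is a standard Kashin-type embedding. We include the proof to fix the constants.

**Lemma A6.** *For every $h\ge1$ there is a $256h\times h$ matrix $B$ with entries $\pm1$ such that*
$$\frac{\|By\|_1}{256h}\ge\frac{\|y\|_2}{4}\qquad\text{for all }y\in\mathbb R^h.$$

**Proof.** Let $Q=256h$, and take the rows $B_1,\dots,B_Q$ independent and uniform on $\{-1,1\}^h$. For a unit vector $y$, the variable $\langle B_1,y\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $E|\langle B_1,y\rangle|\ge1/\sqrt3$.

Let $\sigma_1,\dots,\sigma_Q$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each contribute a factor of two, giving
$$
E\sup_{\|y\|_2=1}\left|\frac1Q\sum_i|\langle B_i,y\rangle|-E|\langle B_1,y\rangle|\right|
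\le\frac4Q\,E\Big\|\sum_i\sigma_iB_i\Big\|_2\le4\sqrt{\frac hQ}=\frac14.
$$
For some realization the supremum is at most $1/4$. Since $1/\sqrt3-1/4>1/4$, that realization has the required property. ∎
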